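# The Sample Complexity of Stationarity in Robust Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust primal-dual method for constrained reinforcement learning converges to a stationary point of a smoothed Lagrangian. Under $\delta$-contamination, Wang, Miao and Zou showed that $O(\epsilon^{-14})$ samples suffice for an $\epsilon$-stationary point. We determine the optimal number. For discount factor $\gamma$, small $\epsilon$ and a large log-sum-exp parameter $|\sigma|$, it is
$$\Theta\!\left(\frac{\gamma^2\delta^2\,\sigma^2}{(1-\gamma)^2(1-\gamma+\gamma\delta)^7\,\epsilon^2}\right)$$
with an adaptive generative model. The constants are universal: they do not depend on the numbers of states and actions or on the Slater margin. Non-adaptive sampling needs a further factor $\Theta(|\mathcal S||\mathcal A|)$. When the smoothing bias is at most $\epsilon$, the complexity is $\Theta(\epsilon^{-4})$, and no other concave smoothing improves this exponent. Stationarity is therefore statistically harder than global $\epsilon$-optimality, which needs only $O(\epsilon^{-2})$ samples.

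## 1 Introduction

A policy trained in a simulator may have to meet safety or budget constraints in an environment with different dynamics. Robust constrained reinforcement learning (RL) addresses this by taking the worst case of both the reward and the constraint over a set of transition kernels. The two worst cases are generally attained by different kernels. The problem is then non-convex, and first-order stationarity is the natural guarantee for a gradient method.

Wang, Miao and Zou [1] proved such a guarantee for the $\delta$-contamination model. They replace the minimum in the robust Bellman operator by a log-sum-exp (LSE) function with parameter $\sigma<0$. Their online algorithm finds an $\epsilon$-stationary point of the smoothed Lagrangian from $O(\epsilon^{-14})$ samples, with $\sigma$ treated as a constant [1, Theorem 2 and Remark 1]. For the smoothed values to be within $\epsilon$ of the robust values, as their Lemma 6 requires, $|\sigma|$ must grow like $1/\epsilon$.

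In this paper, we show exactly how far this result can be improved. The optimal exponent is $2$ for fixed large $|\sigma|$, and $4$ when the smoothing is $\epsilon$-accurate. Our contributions are as follows.

- We construct a six-state problem on which every algorithm needs $\Omega(\sigma^2/\epsilon^2)$ samples, with the dependence on $\gamma$ and $\delta$ displayed in the abstract. The factor $\sigma^2$ comes from combining robustness with a constraint, and it disappears if either is removed.
- We prove an $\Omega(\epsilon^{-4})$ lower bound for **every** concave differentiable smoothing with bias $O(\epsilon)$. A general smoothing may have flat pieces on which stationarity is easy, so the instance has to be placed away from all of them. The same bound holds for near-stationarity without smoothing.
- We give a two-stage algorithm that matches the LSE lower bound up to a universal constant. The difficulty is that the adversary's weights are very sensitive to the policy, while samples must be allocated before the final policy is known. We show that the curvature of LSE keeps these weights stable.
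- We show that non-adaptive sampling is worse by a factor $\Theta(|\mathcal S||\mathcal A|)$.

We next review the closest work.

**Robust constrained RL.** Strong duality can fail [3], although it holds for mixtures of policies [4]. The methods of [3, 5, 6] are analyzed through iteration or policy-evaluation counts. Kitamura et al. [7] showed that stationary points of robust objectives need not be optimal, and that feasibility with many robust constraints is NP-hard. Sample bounds of order $\epsilon^{-2}$ are known for criteria based on suboptimality and constraint violation [8, 9]. Our results show that such bounds cannot extend to stationarity. We know of no earlier sample lower bound for the stationarity problem of [1].

**Sample complexity of MDPs.** Generative-model bounds are known for standard [10], constrained [11] and robust [12] MDPs. They concern values rather than gradients. Our lower bounds use Le Cam's two-point method and the slowly leaking state of Azar, Munos and Kappen [10]. The new part forces all stationary points to be sensitive to the value of that state.

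**Complexity of stationary points.** Oracle lower bounds for non-convex and minimax optimization [13, 14, 15] use high-dimensional functions accessed through local queries. They do not apply to a fixed finite MDP. For convex losses, the sample complexity of stationarity is at most polylogarithmic in the smoothness constant [16], whereas here it is quadratic. In their upper bounds for composite problems, Zhang and Xiao [17] noted that inner values must be estimated more accurately than Jacobians. Our algorithm borrows the norm penalty of Ekeland's principle [18], the use of regularization to obtain small gradients [16, 19], and the reference-point correction of variance reduction [20].

## 2 Preliminaries

**Robust constrained MDP.** An instance has $S=|\mathcal S|$ states, $A=|\mathcal A|$ actions, a nominal kernel $P=\{p_s^a\}$, a reward $r$ and a utility $c$ with values in $[0,1]$, an initial distribution $\rho$ and a threshold $b$. Let $\gamma,\delta\in(0,1)$. The uncertainty set at $(s,a)$ is $\{(1-\delta)p_s^a+\delta q:q\in\Delta_{\mathcal S}\}$. We use the direct parameterization $\pi\in\Pi=(\Delta_{\mathcal A})^{\mathcal S}$, which is one of the classes covered by [1]. Put
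$$\beta=\gamma(1-\delta),\qquad h=\frac1{1-\beta},\qquad \kappa=\frac{\gamma\delta}{1-\gamma},$$
so that $(1+\kappa)h=1/(1-\gamma)$. We assume $\beta\ge1/2$ throughout.

For $g\in\{r,c\}$, define the nominal quantities with discount factor $\beta$:
$$R^\pi=(I-\beta P_\pi)^{-1},\qquad U_g^\pi=R^\pi g_\pi,\qquad Q_g^\pi(s,a)=g(s,a)+\beta\,p_s^a\cdot U_g^\pi .$$
The rows of $R^\pi$ sum to $h$, and the entries of $U_g^\pi$ and $Q_g^\pi$ lie in $[0,h]$.

**Smoothing.** An *$\eta$-smoothing* is a concave differentiable function $\varphi:\mathbb R^S\to\mathbb R$ with $|\varphi(u)-\min u|\le\eta$ for all $u$. The smoothed robust Bellman operator is
$$V\mapsto g_\pi+\beta P_\pi V+\gamma\delta\,\varphi(V)\mathbf 1 .$$
Taking $\varphi=\min$ gives the robust Bellman operator. The choice in [1] is the LSE function
$$\varphi(u)=-\tau^{-1}\log\sum_s\exp(-\tau u(s)),\qquad \tau=|\sigma|,$$
for which $\eta=(\log S)/\tau$. For LSE and for the minimum, the decomposition below is implicit in [2, 4].

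**Lemma 1.** *For an $\eta$-smoothing, $w=\nabla\varphi(u)$ is a probability vector and*
$$\sum_s w(s)\big(u(s)-\min u\big)\le2\eta. \tag{1}$$
*The smoothed operator has the unique fixed point $U_g^\pi+\kappa\varphi(U_g^\pi)\mathbf 1$.*

The smoothed value at $\rho$ is therefore $V_g(\pi)=f(U_g^\pi)$, where $f(u)=\rho\cdot u+\kappa\varphi(u)$. Its bias is at most $\kappa\eta$. Write $w_g=\nabla\varphi(U_g^\pi)$ for the adversary's weights. Since $\partial U_g^\pi(j)/\partial\pi(a|s)=R^\pi(j,s)Q_g^\pi(s,a)$,
$$\frac{\partial V_g}{\partial\pi(a|s)}=\mu_g(s)Q_g^\pi(s,a),\qquad \mu_g=(\rho+\kappa w_g)^\top R^\pi. \tag{2}$$

**Stationarity.** The Lagrangian is $L(\pi,\lambda)=V_r(\pi)+\lambda(V_c(\pi)-b)$ with $\lambda\in[0,\Lambda]$. We allow any $\Lambda\ge2$, which includes the cap used in [1]. The gradient mapping $G=(G_\lambda,G_\pi)$ of [1] is
$$G_\lambda=\alpha_1\Big(\lambda-\mathrm{Proj}_{[0,\Lambda]}\big(\lambda-\tfrac1{\alpha_1}\nabla_\lambda L\big)\Big),\qquad G_\pi=\alpha_2\Big(\pi-\mathrm{Proj}_\Pi\big(\pi+\tfrac1{\alpha_2}\nabla_\pi L\big)\Big).$$
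A pair $(\pi,\lambda)$ is *$\epsilon$-stationary* if $\|G\|_2\le\epsilon$. All our bounds are uniform over $\alpha_1,\alpha_2\ge1$.

In [1], $\alpha_2$ is large, while $\alpha_1$ depends on $\sigma$ and may be below $1$. For fixed $\sigma$, this only rescales $\epsilon$. For growing $|\sigma|$ some restriction is needed, because $|G_\lambda|\le\alpha_1\Lambda$ always holds. The feasibility guarantee [1, Proposition 1] assumes that the projection in $G_\lambda$ is inactive. A pair that meets this assumption and has $\|G\|_2\le\epsilon$ is also $\epsilon$-stationary with $\alpha_1=1$. Our lower bounds thus cover the outputs for which [1] certifies both stationarity and feasibility.

**Lemma 2.** *In (a) and (b), let $(\pi,\lambda)$ be $\epsilon$-stationary.*

*(a) If $V_c-b>\epsilon$, then $\lambda\le\epsilon$. If $V_c-b<-\epsilon$, then $\lambda\ge\Lambda-\epsilon$.*

*(b) Suppose all actions at $s$ other than $a$ are identical, and let $p=\pi(a|s)$. If $\partial L/\partial p>2\epsilon$, then $p\ge1-\epsilon$. If $\partial L/\partial p<-2\epsilon$, then $p\le\epsilon$.*

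*(c) For every pair $(\pi,\lambda)$,*
$$\|G_\pi\|_2^2\le\sum_s\sum_{a:\,\pi(a|s)>0}\Big(\max_{a'}\nabla_\pi L(s,a')-\nabla_\pi L(s,a)\Big)^2 .$$

**Sample complexity.** The learner knows everything except $P$. A query $(s,a)$ returns an independent draw from $p_s^a$. Let $N_{\rm ad}$ be the least query budget with which some algorithm returns an $\epsilon$-stationary pair with probability at least $2/3$ on every instance. Let $N_{\rm na}$ be the same quantity when all queries are chosen before any answer is seen. Adaptive queries can simulate online interaction, so lower bounds on $N_{\rm ad}$ apply to online algorithms. Finally, define
$$N_0=\frac{\kappa^2h^7\tau^2}{\epsilon^2}=\frac{\gamma^2\delta^2\sigma^2}{(1-\gamma)^2(1-\gamma+\gamma\delta)^7\epsilon^2}.$$

## 3 Lower Bounds

Let $S\ge6$ and $A\ge2$. Our instances have parameters
$$m\in[\tfrac14,\tfrac3{10}],\qquad \omega\in[\tfrac1{16},\tfrac18],\qquad Y^*\in[\tfrac14,\tfrac34],$$
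and a set $B$ that is either a single action or all of $\mathcal A$. The learner's difficulty will be to estimate $m$.

Put $k=(1-\beta)/\beta\le1$. A policy matters only through $p_x=\pi(1|x)$, $p_y=\pi(1|y)$ and $p_z=\pi(B|z)$, where $x,y,z$ are three of the states. Define
$$X=\frac{p_x}{1-\beta+\beta p_x},\qquad Y=p_y,\qquad Z=\frac{mp_z}{1-m+mp_z}.$$
The table specifies the instance. Its last two columns follow from the Bellman equations.

| state | action | $(r,c)$ | next state | $U_r/h$ | $U_c/h$ |
|---|---|---|---|---|---|
| $\top$ | any | $(1,1)$ | $\top$ | $1$ | $1$ |
| $\bot$ | any | $(1,1-2\omega)$ | $\bot$ | $1$ | $1-2\omega$ |
| $x$ | $1$ | $(1,1-2\omega)$ | $\bot$ | $X$ | $1-2\omega X$ |
| | other | $(0,1)$ | $x$ | | |
| $o$ | any | $(1,0)$ | $x$ w.p. $k$, else $o$ | $\frac{1+X}2$ | $\frac12-\omega X$ |
| $y$ | $1$ | $(1,\frac34)$ | $y$ | $\frac{3+Y}4$ | $1-\frac Y4$ |
| | other | $(\frac34,1)$ | $y$ | | |
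| $z$ | in $B$ | $(0,1)$ | $\top$ w.p. $\frac{km}{1-m}$, else $z$ | $Z$ | $1$ |
| | other | $(0,1)$ | $z$ | | |
| $S-6$ others | any | $(0,1)$ | $\top$ | $\beta$ | $1$ |

The initial state is $y$, and the threshold is
$$b=h\big(1-\tfrac{Y^*}4\big)+\kappa h\big(\tfrac12-\tfrac\omega4\big).$$
A policy with $X=Y=0$ satisfies the robust constraint with margin at least $1/(64(1-\gamma))$. The hardness therefore does not come from a small Slater constant.

The trade-off at $y$ forces $\lambda\approx1$. The utility adversary sends the agent to $o$, so increasing $X$ loses utility at a fixed rate proportional to $\omega$. The reward adversary divides its weight between $x$ and $z$, so increasing $X$ gains reward at a rate proportional to
$$W=w_r(x)+\tfrac12w_r(o).$$
Stationarity requires these rates to balance. The next lemma shows that there are no other approximate stationary points, including on the boundary.

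**Lemma 3.** *Let $\varphi$ be an $\eta$-smoothing, and put $e=\epsilon+\eta+(m-\frac14)$. If $e$ is sufficiently small, every $\epsilon$-stationary pair satisfies*
$$|\lambda-1|,\quad|X-\tfrac14|,\quad|Y-Y^*|,\quad|W-\omega|=O(e),$$
*and also $w_r(z)\ge\frac12$, $p_z\ge1-\epsilon$ and $|\partial L/\partial p_x|\le2\epsilon$. The threshold on $e$ and the constants depend only on $\gamma$ and $\delta$.*

Let $M_0$ and $M_1$ be the instances with $m=\frac14$ and $m=\frac14+t$, with all other parameters equal.

**Lemma 4.** *Suppose no output is valid for both $M_0$ and $M_1$. An algorithm that succeeds on each with probability at least $2/3$ makes, in expectation under $M_0$, at least $h/(216t^2)$ queries in $\{z\}\times B$.*

These lemmas explain the form of $N_0$. With $N$ samples, $U_r(z)$ is uncertain by about $\sqrt{h^3/N}$. The LSE function amplifies this by $\tau$ in $W$, and the policy gradient amplifies it again by $\kappa h^2$.

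**Theorem 1.** *There are a universal $c_0>0$ and a number $K$, polynomially bounded in $1/(1-\gamma)$ and $1/\delta$, such that for LSE smoothing with $\epsilon\le1/K$ and $|\sigma|\ge K\log S$,*
$$N_{\rm ad}\ge c_0N_0,\qquad N_{\rm na}\ge c_0\,SA\,N_0 .$$

A different smoothing might have an affine piece with slope $W=\omega$, which would make this instance easy. The location of such a piece could also depend on the other coordinates of $U_r$, which the learner can move slightly by changing $Y$. The next lemma, applied to a partial Legendre transform of $\varphi$, gives parameters $(\omega,Y^*)$ that exclude both possibilities.

**Lemma 5.** *Let $\Gamma:[0,1]^2\to[-\eta,\eta]$ be convex in its first argument and concave in its second, and let $0<d\le1/100$. There are $\omega\in[\frac1{16},\frac18]$ and $Y^*\in[\frac14,\frac34]$ such that, whenever $|Y-Y^*|\le d/2$,*
$$D(\omega,Y):=\Gamma(\omega+2d,Y)-\Gamma(\omega+d,Y)-\Gamma(\omega-d,Y)+\Gamma(\omega-2d,Y)\le C_0\eta d^2 ,$$
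*where $C_0$ is universal.*

**Theorem 2.** *There is $c_1=c_1(\gamma,\delta)>0$ such that, for every $\eta$-smoothing fixed before the instance and every $\epsilon>0$ with $\epsilon+\eta\le c_1$,*
$$N_{\rm ad}\ge\frac{c_1}{\eta^2(\epsilon+\eta)^2}.$$
*In particular, $\eta=O(\epsilon)$ implies $N_{\rm ad}=\Omega(\epsilon^{-4})$.*

Removing the smoothing does not avoid this cost. For $\varphi=\min$, call a pair $\epsilon$-stationary if $\|G\|_2\le\epsilon$ for some choice of probability vectors $w_g$ supported on $\arg\min U_g^\pi$ in (2). Call a policy *$\epsilon$-near-stationary* if it is within Euclidean distance $\epsilon$ of the policy of such a pair. This is the type of guarantee given by Moreau-envelope analyses [7, 21].

**Proposition 1.** *For fixed $\gamma$ and $\delta$, finding an $\epsilon$-near-stationary policy of the unsmoothed problem with probability at least $2/3$ requires $\Omega(\epsilon^{-4})$ samples.*

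## 4 Matching Upper Bounds

We first record what the empirical model gives directly. These statements are routine consequences of the simulation lemma. Their constants depend on $S,A,\Lambda$ and $\gamma$, but not on the smoothing.

**Proposition 2.** *With uniform sampling, each of the following holds with probability at least $2/3$.*

*(a) For LSE smoothing, $O((1+\sigma^2)/\epsilon^2)$ samples and polynomially many projected gradient steps give an $\epsilon$-stationary pair.*

*(b) For any smoothing, or none, and any feasible instance, $O(\epsilon^{-2})$ samples give a policy that violates the constraint by at most $\epsilon$ and whose reward is at least the constrained optimum over $\Pi$ minus $\epsilon$.*

*(c) For any smoothing, $O(\epsilon^{-2})$ samples give an $\epsilon$-stationary policy for the unconstrained objective $V_r$.*

Part (a) attains the optimal exponents of $\sigma$ and $\epsilon$ efficiently. Parts (b) and (c) show that the factor $\sigma^2$ is specific to stationarity under a constraint. When $\delta=0$, the Lagrangian does not involve $\sigma$ at all.

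We now remove the dependence on $S$, $A$ and $\Lambda$ for LSE smoothing. For $u=(u_r,u_c)$, let
$$\Phi(u)=\min_{\lambda\in[0,\Lambda]}\big\{f(u_r)+\lambda(f(u_c)-b)\big\}.$$
Hats denote quantities computed from an empirical kernel $\hat P$.

---

**Algorithm 1: Two-stage corrected planning**

**Input:** $\epsilon,\sigma,\Lambda$. Set $\epsilon'=\epsilon/(100\sqrt S)$ and $n=12000\,N_0/h$.

1. Build $\hat P$ from $\lceil N_0/(SA)\rceil$ samples per state-action pair. Let $\pi_0$ be a maximizer of $\Phi(\hat U^\pi)$ over $\Pi$ that uses at most three actions per state.
2. Put $R_0=\hat R^{\pi_0}$, $w_g^0=\nabla\varphi(\hat U_g^{\pi_0})$ and $\nu_g=(w_g^0)^\top R_0$. For all states $j$ and $s$, define
$$\ell_r(s)=1,\qquad \ell_c(s)=1+\frac{\nu_r(s)+1/S}{\nu_c(s)},\qquad v_{g,j}(s)=\ell_g(s)\,w_g^0(j)\big(R_0(j,s)-\nu_g(s)\big).$$
3. For each $g$ and $j$, let $\bar U_g(j)$ be the average of $n_{g,j}=\lceil n(\|v_{g,j}\|_1/h+1/S)\rceil$ independent rollouts. A rollout draws $T\ge0$ with $\Pr(T=i)=(1-\beta)\beta^i$, follows $\pi_0$ from $j$ for $T$ transitions, and returns $h\,g(s_T,a_T)$.
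4. Put $\tilde U_g^\pi=\hat U_g^\pi-\hat U_g^{\pi_0}+\bar U_g$, and let $\tilde L$ be the Lagrangian with $\tilde U$ in place of $U$. Let $\pi_1$ be a maximizer of $\Phi(\tilde U^\pi)-\epsilon'\|\pi-\pi_0\|_1$ over $\Pi$ that uses at most six actions per state.
5. Choose $\lambda\in\arg\min_{[0,\Lambda]}\tilde L(\pi_1,\cdot)$ such that
$$\langle\nabla_\pi\tilde L(\pi_1,\lambda),\pi-\pi_1\rangle\le\epsilon'\|\pi-\pi_1\|_1\quad\text{for all }\pi\in\Pi. \tag{3}$$

**Output:** $(\pi_1,\lambda)$.

---

The first stage estimates the derivatives of $U^\pi$ well enough, but not its values. The second stage corrects the values. It samples each state in proportion to that state's influence on the gradient, which $v_{g,j}$ measures.

**Lemma 6.** *The choices required in steps 1, 4 and 5 exist.*

**Theorem 3.** *There are a universal $C$ and a number $K$, polynomially bounded in $S$, $A$, $\Lambda$, $1/(1-\gamma)$ and $1/\delta$, with the following property. If $\epsilon\le1/K$ and $|\sigma|\ge K$, then with probability at least $3/4$, Algorithm 1 uses at most $CN_0$ samples and returns an $\epsilon$-stationary pair.*

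Stopping after $CN_0$ queries gives a fixed budget. A non-adaptive algorithm can simulate this by drawing $CN_0$ samples from every pair in advance. Together with Theorem 1, this determines both complexities.

**Corollary 1.** *Under the conditions of Theorems 1 and 3, with universal constants,*
$$N_{\rm ad}=\Theta(N_0),\qquad N_{\rm na}=\Theta(SA\,N_0).$$
*The smallest $|\sigma|$ that guarantees bias at most $\epsilon$ is $\kappa(\log S)/\epsilon$, with equality at constant value vectors. For this choice and small $\epsilon$,*
$$N_{\rm ad}=\Theta\!\left(\frac{\gamma^4\delta^4\log^2S}{(1-\gamma)^4(1-\gamma+\gamma\delta)^7\,\epsilon^4}\right).$$

For a given $\sigma$, the hardest contamination level is $\delta\asymp1-\gamma$. There $N_0\asymp\sigma^2/((1-\gamma)^7\epsilon^2)$.

## 5 Conclusion

We determined the minimax sample complexity of the stationarity problem of [1]. The exponent $14$ can be lowered to $2$ at fixed smoothing and to $4$ at $\epsilon$-accurate smoothing, and no further. No concave smoothing avoids the exponent $4$. With adaptive sampling, the optimal rate is independent of the size of the MDP and of the multiplier cap.

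**Limitations:** The size-independent rate requires $1/\epsilon$ and $|\sigma|$ to exceed a polynomial in the problem parameters. Algorithm 1 solves two non-convex problems globally, so it is only a statistical guarantee. The efficient method of Proposition 2 matches the exponents of $\sigma$ and $\epsilon$ but not the other factors. Our upper bounds assume a generative model, one constraint and the direct parameterization.

# Appendix

## A Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Concavity gives $\varphi(u+tv)\le\varphi(u)+t\,w\cdot v$. Dividing by $t\to\infty$ yields $\min v\le w\cdot v$ for all $v$. Taking coordinate vectors and $\pm\mathbf 1$ shows that $w$ is a probability vector. With $u'=(\min u)\mathbf 1$, concavity also gives
$$w\cdot(u-u')\le\varphi(u)-\varphi(u')\le2\eta,$$
which is (1).

It follows that $\varphi$ is $1$-Lipschitz in the sup norm and that $\varphi(u+t\mathbf 1)=\varphi(u)+t$. The operator is thus a $\gamma$-contraction. Substitution verifies the fixed point, because $\beta\kappa+\gamma\delta(1+\kappa)=\kappa$. ∎

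**Proof of Lemma 2.** (a) $G_\lambda$ equals $V_c-b$ clipped to $[-\alpha_1(\Lambda-\lambda),\alpha_1\lambda]$, and $\alpha_1\ge1$.

(b) Let $\pi^+=\pi-G_\pi/\alpha_2$ be the projected point. Then $\nabla_\pi L+G_\pi$ lies in the normal cone of $\Pi$ at $\pi^+$. Hence $\pi^+(\cdot|s)$ is supported on the maximizers of $(\nabla_\pi L+G_\pi)(s,\cdot)$.

For every $a'\ne a$, we have $\partial L/\partial p=\nabla_\pi L(s,a)-\nabla_\pi L(s,a')$. The entries of $G_\pi$ are at most $\epsilon$ in absolute value. So $\pi^+(a|s)=1$ in the first case and $\pi^+(a|s)=0$ in the second. Finally, $|p-\pi^+(a|s)|\le\epsilon$.

(c) Obtain $v$ from $\nabla_\pi L$ by raising each entry in the support of $\pi$ to the maximum entry at its state. Then $\mathrm{Proj}_\Pi(\pi+v/\alpha_2)=\pi$. Projection is nonexpansive, so $\|G_\pi\|_2\le\|v-\nabla_\pi L\|_2$. ∎

## B Proof of Lemmas 3 and 4

**Proof of Lemma 3.** All constants in this proof are polynomially bounded in $h$, $\kappa$ and $1/\kappa$.

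We have $U_r(z)\le0.3h$, while every state outside $\{x,z\}$ has $U_r\ge h/2$. Also $U_c(o)\le h/2$, while every other state has $U_c\ge3h/4$. By (1) and $h\ge2$, every policy satisfies
$$w_r(x)+w_r(z)\ge1-5\eta,\qquad w_c(o)\ge1-4\eta. \tag{4}$$
Thus $W=w_r(x)+O(\eta)$ and $W_c:=\omega(2w_c(x)+w_c(o))=\omega+O(\eta)$. The table gives
$$\partial_XL=\kappa h(W-\lambda W_c),\qquad \partial_ZL=\kappa h\,w_r(z), \tag{5}$$
$$\partial_YL=\tfrac h4\big[1+\kappa w_r(y)-\lambda(1+\kappa w_c(y))\big], \tag{6}$$
$$V_c-b=\tfrac h4(Y^*-Y)+\kappa h\omega(\tfrac14-X)+O(\eta). \tag{7}$$
The changes of variables satisfy
$$p_x\le X\le hp_x,\qquad \frac{dX}{dp_x}=h(1-\beta X)^2\in[1/h,h],$$
$$mp_z\le Z\le m,\qquad \frac{dZ}{dp_z}\ge m(1-m)\ge\frac3{16}.$$

*Step 1: if $\lambda\ge1/2$, then $X\le\frac14+O(e)$.* Suppose $X>m+128\eta/h$. Then (1) gives $w_r(x)<1/64$, so $W-\lambda W_c\le-1/128$ for small $e$. Hence $\partial L/\partial p_x\le-\kappa/128<-2\epsilon$. Lemma 2(b) gives $X\le h\epsilon<m$, a contradiction.

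*Step 2: if $\lambda\le2$, then $w_r(z)\ge\frac12$, $p_z\ge1-\epsilon$ and $X\ge\frac14-O(e)$.* Suppose $w_r(z)<1/2$. Then $w_r(x)\ge\frac12-5\eta$, so $W-\lambda W_c\ge1/8$. Lemma 2(b) gives $X\ge p_x\ge1-\epsilon$. Now (1) gives $w_r(x)=O(\eta)$, a contradiction.

So $w_r(z)\ge1/2$. If $B=\mathcal A$, then $p_z=1$. Otherwise $\partial L/\partial p_z\ge3\kappa h/32>2\epsilon$, and $p_z\ge1-\epsilon$ by Lemma 2(b). In both cases $Z\ge m-\epsilon$. Finally, (1) gives $\frac h2(Z-X)\le2\eta$.

*Step 3: $\lambda=1+O(e)$.* Take $K_1$ sufficiently large. If $\lambda>1+K_1e$, then (4) and (6) give $\partial_YL<-2\epsilon$, so $Y\le\epsilon$. Step 1 and (7) give $V_c-b\ge h/16-O(e)>\epsilon$. Lemma 2(a) then forces $\lambda\le\epsilon$, a contradiction.

If $\lambda<1-K_1e$, then likewise $Y\ge1-\epsilon$. Step 2 and (7) give $V_c-b\le-h/16+O(e)<-\epsilon$. This forces $\lambda\ge\Lambda-\epsilon>1$, again a contradiction.

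*Step 4.* Steps 1 and 2 now both apply, so $X=\frac14+O(e)$ and $\epsilon<p_x<1-\epsilon$. Lemma 2(b) gives $|\partial L/\partial p_x|\le2\epsilon$, and (5) gives $W=\omega+O(e)$. Since $\epsilon<\lambda<\Lambda-\epsilon$, Lemma 2(a) gives $|V_c-b|\le\epsilon$. Then (7) gives $Y=Y^*+O(e)$. ∎

**Proof of Lemma 4.** The instances differ only in their exit probabilities $q_0<q_1$ on $\{z\}\times B$. These satisfy $q_1-q_0\le2kt$ and $k/3\le q_1\le1/2$. Since $k\le2/h$,
$$\mathrm{KL}(\mathrm{Ber}(q_0)\,\|\,\mathrm{Ber}(q_1))\le\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le24kt^2\le\frac{48t^2}h .$$
By the chain rule, the divergence between the two laws of the transcript is at most $48t^2/h$ times the expected number of such queries under $M_0$.

The output is valid for $M_0$ with probability at least $2/3$ under $M_0$ and at most $1/3$ under $M_1$. Pinsker's inequality therefore bounds the same divergence below by $2/9$. ∎

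## C Proof of Theorem 1

Take $\omega=1/8$, $Y^*=1/2$, a singleton $B$, and
$$t=\frac{1000\,\epsilon}{\kappa h^3\tau}.$$
For sufficiently large $K$, Lemma 3 applies to both instances and gives $X\le0.29$ and $W\ge1/10$ at their $\epsilon$-stationary pairs. We may also assume $\tau ht/2=500\epsilon/(\kappa h^2)\le1$.

Suppose $(\pi,\lambda)$ is $\epsilon$-stationary for both instances. The vectors $U_c$ agree, and the vectors $U_r$ differ only at $z$. Since $\partial Z/\partial m\ge p_z\ge1/2$, the value $U_r(z)$ is larger in $M_1$ by some $J\ge ht/2$.

Let $W_i$ be the value of $W$ in $M_i$, and let $w_r(z)\ge1/2$ be the weight of $z$ in $M_0$. For LSE, the weights of $x$ and $o$ change only through the normalizing constant. Therefore
$$\frac{W_1}{W_0}=\frac1{1-w_r(z)(1-\exp(-\tau J))}\ge1+\frac{1-\exp(-\tau ht/2)}2\ge1+\frac{\tau ht}8 ,$$
and so $W_1-W_0\ge\tau ht/80$.

By (5) and $dX/dp_x\ge h(1-X)^2\ge h/2$, the two values of $\partial L/\partial p_x$ differ by at least
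$$\frac{\kappa h^2}2\cdot\frac{\tau ht}{80}=6.25\,\epsilon .$$
Lemma 3 bounds each of them by $2\epsilon$ in absolute value, a contradiction. Lemma 4 now gives
$$N_{\rm ad}\ge\frac h{216t^2}=\frac{N_0}{216\cdot10^6}.$$

For non-adaptive algorithms, note that $z$ and the $S-6$ extra states have the same rewards and utilities under all actions. Hence the $(S-5)A$ possible locations of $(z,B)$ give identical known data. Some location receives at most $N_{\rm na}/((S-5)A)$ queries in expectation. Apply Lemma 4 at that location and use $S-5\ge S/6$. ∎

## D Proof of Lemma 5 and Theorem 2

**Proof of Lemma 5.** A convex function $F:[0,1]\to[-\eta,\eta]$ is $128\eta$-Lipschitz on $[\frac1{64},\frac{63}{64}]$. Write $\Delta^2F(q)=F(q+d)-2F(q)+F(q-d)\ge0$. If $[q_1-d,q_2+d]$ lies in this interval, then
$$\int_{q_1}^{q_2}\Delta^2F=\Big(\int_{q_2}^{q_2+d}-\int_{q_1}^{q_1+d}\Big)\big(F(q)-F(q-d)\big)\,dq\le256\eta d^2. \tag{8}$$

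Draw $\omega\in[\frac1{16},\frac18]$ and $Y_0\in[\frac14,\frac12]$ independently and uniformly, and put $Y^*=Y_0+d/2$. The quantity $D(\omega,Y)$ is the sum of the second differences of $\Gamma(\cdot,Y)$ at $\omega-d$, $\omega$ and $\omega+d$. For fixed $Y$, it is nonnegative and has mean $O(\eta d^2)$ by (8). The same holds, for fixed $q$, for
$$J(q)=2\Gamma(q,Y_0)-\Gamma(q,Y_0-d)-\Gamma(q,Y_0+d).$$

For $Y=Y_0+\theta d$ with $\theta\in[0,1]$, concavity gives
$$0\le\Gamma(q,Y)-(1-\theta)\Gamma(q,Y_0)-\theta\,\Gamma(q,Y_0+d)\le J(q).$$
Consequently,
$$D(\omega,Y)\le D(\omega,Y_0)+D(\omega,Y_0+d)+J(\omega+2d)+J(\omega-2d).$$
The right side does not depend on $Y$, and its mean is at most $C_0\eta d^2$ for a universal $C_0$. Some outcome $(\omega,Y_0)$ is no larger than the mean. ∎

**Proof of Theorem 2.** Take $B=\mathcal A$, so that $Z=m$. The vector $U_r$ is then affine in $(X,Y,m)$ and does not depend on $\omega$ or $Y^*$. The function $\psi_m(X,Y)=\varphi(U_r)/h$ is concave and satisfies
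$$\partial_X\psi_m=W,\qquad |\psi_m-\min(X,m)|\le\eta .$$
For $q,Y\in[0,1]$, define
$$\Gamma_m(q,Y)=\max_{X\in[0,1]}\big\{\psi_m(X,Y)-m-q(X-m)\big\}.$$
This function is convex in $q$, concave in $Y$, and bounded by $\eta$ in absolute value. If $\partial_X\psi_m(X,Y)=q$, then $X$ attains the maximum, and so
$$m-X\in\partial_q\Gamma_m(q,Y). \tag{9}$$

We next compare different values of $m$. For $q\in[\frac1{32},\frac12]$, the maximand is at most $\eta-|X-m|/32$, and it is at least $-\eta$ at $X=m$. We may therefore maximize over $|X-m|\le64\eta$, a range that is admissible for every $m$ when $\eta$ is small. With $X-m$ held fixed, the derivative of the maximand in $m$ is
$$w_r(x)+\tfrac12w_r(o)+w_r(z)-1,$$
which lies in $[-5\eta,0]$ by (4). Hence
$$|\Gamma_{1/4+t}(q,Y)-\Gamma_{1/4}(q,Y)|\le5\eta t\qquad\text{for }q\in[\tfrac1{32},\tfrac12]. \tag{10}$$

Let $K_2$ bound the constants in Lemma 3, and put
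$$d=\max(20,4K_2)(\epsilon+\eta),\qquad t=3C_0\eta d .$$
For small $\epsilon+\eta$, we have $d\le1/100$ and $t\le\epsilon+\eta$. Choose $\omega$ and $Y^*$ by applying Lemma 5 to $\Gamma_{1/4}$.

Suppose a pair is $\epsilon$-stationary for both $M_0$ and $M_1$. Lemma 3 gives $|Y-Y^*|\le d/2$, and $|W-\omega|\le d$ in both instances. By (9) and convexity in $q$,
$$\tfrac14-X\ge\frac{\Gamma_{1/4}(\omega-d,Y)-\Gamma_{1/4}(\omega-2d,Y)}d,$$
$$\tfrac14+t-X\le\frac{\Gamma_{1/4+t}(\omega+2d,Y)-\Gamma_{1/4+t}(\omega+d,Y)}d .$$
Subtracting and using (10) gives
$$t\le\frac{D(\omega,Y)+10\eta t}d\le C_0\eta d+\frac t2=\frac{5t}6,$$
a contradiction. Lemma 4 gives $N_{\rm ad}\ge h/(216t^2)$, which is the stated bound. ∎

## E Proof of Proposition 1

Let $\epsilon$ be small and put $\theta=64\epsilon/\kappa$. Modify the instance as follows.

- Take $B=\mathcal A$, $Y^*=1/2$ and $\omega=\theta/8$.
- Set the reward to $(1+3\theta)/4$ at $\bot$ and at $(x,1)$.
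- Set the reward to $(1-\theta)/4$ for the other actions at $x$.

Then $U_r(x)/h=\frac14+\theta(X-\frac14)$. Let $m=\frac14+\theta j$ with $j\in\{0,3h\epsilon\}$. The minimizers of $U_r$ lie in $\{x,z\}$, and $o$ is the only minimizer of $U_c$. Therefore
$$\partial_XL=\kappa h\theta\big(w_r(x)-\tfrac\lambda8\big),\qquad \partial_YL=\tfrac h4(1-\lambda),\qquad V_c-b=\tfrac h4(\tfrac12-Y)+O(\epsilon).$$

Consider an $\epsilon$-stationary pair. The proof of Lemma 2 applies to any choice of the weights. If $\lambda>3/2$, then $Y\le\epsilon$, so $V_c-b>\epsilon$ and $\lambda\le\epsilon$. If $\lambda<1/2$, then $Y\ge1-\epsilon$, so $V_c-b<-\epsilon$ and $\lambda\ge\Lambda-\epsilon$. Both are impossible, so $\lambda\in[\frac12,\frac32]$.

If $X>\frac14+j$, then $w_r(x)=0$ and $\partial L/\partial p_x\le-\kappa\theta/16=-4\epsilon$. This forces $X\le h\epsilon$, a contradiction. If $X<\frac14+j$, then $w_r(x)=1$, which similarly forces $X\ge1-\epsilon$. Hence $X=\frac14+j$ exactly.

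Since $X$ is $h$-Lipschitz in $p_x$, the $\epsilon$-stationary policies of the two instances are at least $3\epsilon$ apart. No policy is $\epsilon$-near-stationary for both. The proof of Lemma 4 uses only the transitions, so it applies with $t=3h\epsilon\theta=192h\epsilon^2/\kappa$. This gives $\Omega(\epsilon^{-4})$ queries. ∎

## F Proof of Proposition 2

Suppose $\max_{s,a}\|\hat p_s^a-p_s^a\|_1\le\varrho$. The identity $\hat R^\pi-R^\pi=\beta\hat R^\pi(\hat P_\pi-P_\pi)R^\pi$ gives, uniformly in $\pi$,
$$\hat R^\pi-R^\pi,\quad \hat U_g^\pi-U_g^\pi,\quad \hat Q_g^\pi-Q_g^\pi=O(\varrho). \tag{11}$$
The derivative of $U_g^\pi$ has entries $R^\pi(j,s)Q_g^\pi(s,a)$. So (11), and the same resolvent identity for two policies, give
$$\pi\mapsto\hat U_g^\pi-U_g^\pi\ \text{is }O(\varrho)\text{-Lipschitz},\qquad \hat R^\pi\text{ and }\nabla_\pi\hat U_g^\pi\ \text{are }O(1)\text{-Lipschitz in }\pi. \tag{12}$$
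The constants are polynomial in $S$, $A$ and $h$. With $n$ samples per pair, $\mathbb E\|\hat p_s^a-p_s^a\|_1\le\sqrt{S/n}$. Markov's inequality gives $\varrho=O(n^{-1/2})$ with probability at least $0.95$.

(a) The gradient of LSE is $O(\tau)$-Lipschitz. By (2) and (11), $\nabla\hat L-\nabla L=O((1+\tau)\varrho)$ uniformly. The map from the gradient to $G$ is $1$-Lipschitz. So for $n=O((1+\tau^2)/\epsilon^2)$, every $\epsilon/2$-stationary pair of $\hat L$ is $\epsilon$-stationary for $L$.

To compute one, apply projected gradient ascent to
$$\pi\mapsto\min_{\lambda\in[0,\Lambda]}\big\{\hat L(\pi,\lambda)+\epsilon\lambda^2/(8\Lambda)\big\}.$$
This function varies by $O(1)$ over $\Pi$ and is $O(1+\tau+1/\epsilon)$-smooth. The standard non-convex bound [22, Chapter 10] gives, in $O((1+\tau+1/\epsilon)/\epsilon^2)$ steps, a point whose gradient is within $\epsilon/4$ of the normal cone. With the minimizing $\lambda$, both blocks of the empirical gradient mapping have norm at most $\epsilon/4$.

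(b) The function $f$ is $(1+\kappa)$-Lipschitz in the sup norm. So $n=O(\epsilon^{-2})$ gives $|\hat V_g-V_g|\le\epsilon/2$ uniformly. Maximize $\hat V_r$ subject to $\hat V_c\ge b-\epsilon/2$.

(c) Take a deterministic policy that is optimal at all states of the empirical nominal MDP with discount $\beta$. By (11), its action at each state is within $O(\varrho)$ of maximizing $Q_r^\pi$. Also $\mu_r(s)\le1/(1-\gamma)$. Lemma 2(c) with $\lambda=0$ gives $\|G_\pi\|_2=O(\varrho)$. ∎

## G Proof of Lemma 6

Take any maximizer $\pi$ in step 1. At each state $s$, replace $\pi(\cdot|s)$ by a vertex of the polytope
$$\big\{p\in\Delta_{\mathcal A}:\ p\cdot\hat Q_g^\pi(s,\cdot)=\hat U_g^\pi(s)\ \text{ for }g=r,c\big\}.$$
The old values solve the new Bellman equations, so $\hat U^\pi$ is unchanged. There are three equality constraints, so a vertex has at most three nonzero entries.

In step 4, do the same while also fixing the at most three coordinates in the support of $\pi_0(\cdot|s)$. This preserves $\|\pi-\pi_0\|_1$ and leaves at most six nonzero entries.

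For step 5, let $I=\arg\min_{[0,\Lambda]}\tilde L(\pi_1,\cdot)$, which is a compact interval. Optimality of $\pi_1$ and the triangle inequality give
$$\Phi(\tilde U^\pi)-\Phi(\tilde U^{\pi_1})\le\epsilon'\|\pi-\pi_1\|_1 .$$
Taking directional derivatives at $\pi_1$ yields
$$\max_{\pi\in\Pi}\min_{\lambda\in I}\big\{\langle\nabla_\pi\tilde L(\pi_1,\lambda),\pi-\pi_1\rangle-\epsilon'\|\pi-\pi_1\|_1\big\}\le0 .$$
The expression is concave in $\pi$ and affine in $\lambda$. The minimax theorem gives a single $\lambda\in I$ satisfying (3). ∎

## H Proof of Theorem 3

In this proof, $O(\cdot)$ hides factors polynomial in $S,A,\Lambda,1/(1-\gamma)$ and $1/\delta$, and independent of $\epsilon$ and $\tau$. Put
$$\xi=\epsilon/\tau,\qquad \iota=\sqrt{\epsilon+1/\tau}.$$
A polynomially bounded $K$ makes each of the finitely many $O(\iota)$ terms below as small as required. It also ensures $N_0\ge SAh$.

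**Step 1: sample count and good events.** The entries of $\nu_g$ are positive and sum to $h$. Hence
$$\sum_j\|v_{g,j}\|_1\le2\sum_s\ell_g(s)\nu_g(s)\le2(2h+1)\le6h .$$
There are thus at most $14n+2S$ rollouts, each of expected length at most $h$. The first stage uses at most $N_0+SA$ samples. By Markov's inequality, the total is at most $CN_0$ with probability at least $0.95$, for a universal $C$.

By Appendix F, (11) and (12) hold with $\varrho=O(\xi)$ with probability at least $0.95$.

Let $E_g=\bar U_g-U_g^{\pi_0}$. Conditionally on the first stage, its coordinates are independent and centered, with variances at most $h^2/n_{g,j}$. Since $n_{g,j}\ge n/S$, with probability at least $0.95$ we have $\|E_g\|_\infty=O(\xi)$ for both $g$.

Finally, define $T_g=\kappa\tau\sum_jE_g(j)\,v_{g,j}$. Conditionally on the first stage,
$$\mathbb E\,h^2\|T_g\|_2^2\le\kappa^2\tau^2h^4\sum_j\frac{\|v_{g,j}\|_1^2}{n_{g,j}}\le\frac{6\kappa^2\tau^2h^6}n=\frac{\epsilon^2}{2000}.$$
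So for each $g$, with probability at least $0.95$,
$$h\|T_g\|_2\le\epsilon/10. \tag{13}$$
These five events hold together with probability at least $3/4$. We assume them from now on.

**Step 2: the policy moves little.** Let $\Delta=\|\pi_1-\pi_0\|_1$. The function $\Phi$ is $O(1)$-Lipschitz, and $\tilde U^\pi-\hat U^\pi=O(\xi)$ uniformly. Optimality of $\pi_1$, and then of $\pi_0$, gives
$$\epsilon'\Delta\le\Phi(\tilde U^{\pi_1})-\Phi(\tilde U^{\pi_0})\le\Phi(\hat U^{\pi_1})-\Phi(\hat U^{\pi_0})+O(\xi)\le O(\xi). \tag{14}$$
Thus $\Delta=O(1/\tau)$. Write $R=R^{\pi_1}$. By (11) and (12),
$$\tilde U_g^{\pi_1}-U_g^{\pi_1}=E_g+O(\xi/\tau),\qquad R-R_0=O(1/\tau). \tag{15}$$

**Step 3: the weights move little.** The bound on $\Delta$ alone would allow the weights to change by a constant, so we use the curvature of LSE. Directly from its definition,
$$f(u')=f(u)+\nabla f(u)\cdot(u'-u)-\frac\kappa\tau\,\mathrm{KL}\big(\nabla\varphi(u)\,\|\,\nabla\varphi(u')\big).$$
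Let $\tilde w_g=\nabla\varphi(\tilde U_g^{\pi_1})$ and $\bar w_g=\nabla\varphi(\bar U_g)$. Apply the identity with $u=\tilde U_g^{\pi_1}$ and $u'=\tilde U_g^{\pi_0}=\bar U_g$, and linearize $u'-u$ using (12). Since $\tilde L(\pi_1,\lambda)=\Phi(\tilde U^{\pi_1})$, inequality (3) gives
$$\Phi(\tilde U^{\pi_0})\le\tilde L(\pi_0,\lambda)\le\Phi(\tilde U^{\pi_1})+\epsilon'\Delta+O(\Delta^2)-\frac\kappa\tau\Big[\mathrm{KL}(\tilde w_r\|\bar w_r)+\lambda\,\mathrm{KL}(\tilde w_c\|\bar w_c)\Big].$$
By (14), the bracket is $O(\tau\xi+\tau\Delta^2)=O(\iota^2)$. Also $\bar w_g-w_g^0=O(\tau\xi)=O(\epsilon)$. Pinsker's inequality and $\lambda\le\Lambda$ now give
$$\|\tilde w_r-w_r^0\|_1=O(\iota),\qquad \lambda\|\tilde w_c-w_c^0\|_1=O(\iota). \tag{16}$$

**Step 4: the visitation error is nearly linear in the noise.** Let $w_g$, $\mu_g$ and $Q_g$ be the true quantities at $\pi_1$, and put $\tilde\mu_g=(\rho+\kappa\tilde w_g)^\top R$. By (15),
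$$w_g(j)\ \propto\ \tilde w_g(j)\exp\big(\tau E_g(j)+O(\xi)\big),$$
and the exponents are $O(\epsilon)$. Hence $w_g\le2\tilde w_g$, and Taylor expansion gives
$$w_g(j)-\tilde w_g(j)=\tau\,\tilde w_g(j)\big(E_g(j)-\tilde w_g\cdot E_g\big)+O(\epsilon\iota^2).$$
Multiply by $\kappa R(j,s)$ and sum over $j$. Replacing $R$ by $R_0$ and $\tilde w_g$ by $w_g^0$ yields
$$\mu_g(s)-\tilde\mu_g(s)=\frac{T_g(s)}{\ell_g(s)}+O\big(\epsilon\iota^2+\epsilon\|\tilde w_g-w_g^0\|_1\big). \tag{17}$$

**Step 5: removing the dependence on $\Lambda$.** Fix a state $s$, an action $a$ with $\pi_1(a|s)>0$, and any action $a'$. Put $D_g=Q_g(s,a')-Q_g(s,a)$, so $|D_g|\le h$. We omit the argument $s$ from $\mu_g$ and $\tilde\mu_g$.

Apply (3) to a small transfer of probability from $a$ to $a'$. By (11),
$$\tilde\mu_rD_r+\lambda\tilde\mu_cD_c\le2\epsilon'+O(\xi)\le3\epsilon' .$$
With $\chi=\min\{\lambda,\tilde\mu_r/\tilde\mu_c\}$, we claim that
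$$\mu_rD_r+\lambda\mu_cD_c\le6\epsilon'+h|\mu_r-\tilde\mu_r|+h\chi|\mu_c-\tilde\mu_c|. \tag{18}$$
If $\chi=\lambda$, this is immediate. Otherwise put $\vartheta=\mu_c/\tilde\mu_c\in(0,2]$ and write
$$\mu_rD_r+\lambda\mu_cD_c=\vartheta(\tilde\mu_rD_r+\lambda\tilde\mu_cD_c)+(\mu_r-\vartheta\tilde\mu_r)D_r .$$
The claim follows because $|\mu_r-\vartheta\tilde\mu_r|\le|\mu_r-\tilde\mu_r|+(\tilde\mu_r/\tilde\mu_c)|\mu_c-\tilde\mu_c|$.

Next we show that $\chi\le\ell_c(s)$. This is clear if $\chi\le1$. If $\chi>1$, then $\chi\tilde\mu_c\le\tilde\mu_r$ implies
$$\chi(\tilde w_c^\top R)(s)\le(\tilde w_r^\top R)(s),$$
since $\tilde\mu_r$ and $\tilde\mu_c$ share the nonnegative term $(\rho^\top R)(s)$. Using $\chi\le\lambda$, (15) and (16), we obtain
$$\chi\nu_c(s)\le\nu_r(s)+O(\iota)\le\nu_r(s)+1/S .$$
This proves $\chi\le\ell_c(s)$.

Substitute (17) into (18). Use $\chi\le\ell_c(s)$ for the main term, and use $\chi\le\lambda$ with (16) for the remainder. The result is
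$$\nabla_\pi L(s,a')-\nabla_\pi L(s,a)\le6\epsilon'+h|T_r(s)|+h|T_c(s)|+O(\epsilon\iota). \tag{19}$$

**Step 6: conclusion.** The policy $\pi_1$ uses at most six actions per state. Lemma 2(c), (13) and (19) give
$$\|G_\pi\|_2\le\sqrt6\,\big(6\epsilon'\sqrt S+\epsilon/5\big)+O(\epsilon\iota)\le0.64\,\epsilon+O(\epsilon\iota).$$
Since $\lambda$ minimizes $\tilde L(\pi_1,\cdot)$, the dual block of the gradient mapping of $\tilde L$ vanishes. Therefore
$$|G_\lambda|\le\big|f(\tilde U_c^{\pi_1})-f(U_c^{\pi_1})\big|=O(\xi)=O(\epsilon\iota^2).$$
For sufficiently large $K$, it follows that $\|G\|_2\le\epsilon$. ∎
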